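# A Łojasiewicz Theorem for Time-Dependent Definable Merit Functions, with a Trust-Region Algorithm for General Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theorem of Łojasiewicz and Kurdyka on the length of gradient trajectories is extended to functions that change with time. If $F(x,t)$ is continuously differentiable and definable in an o-minimal structure, jointly in $x$ and $t$, then every bounded solution of $\dot x=-\nabla_xF(x,t)$ has finite length. No convexity, no limit function, and no rate of change in $t$ is assumed. When $\nabla_xF$ is Lipschitz in $x$ uniformly in $t$, the same conclusion holds for bounded sequences of gradient-sized steps that give sufficient decrease. This result is applied to a trust-region algorithm whose two penalty parameters tend to infinity along definable schedules. For analytic or semialgebraic problems, if the iterates and the scaled model Hessians are bounded, then the whole iteration sequence converges. This requires no constraint qualification, no bound on the multipliers, and no feasible point.

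**Key Words:** Nonlinear programming, global convergence, trust region, unbounded penalty parameters, Łojasiewicz theorem, o-minimal structures, nonautonomous gradient systems, Fritz John points.

**AMS subject classifications.** 65K05, 90C30, 37C60, 03C64.

## 1. Introduction

We study the convergence of iterates for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0, \tag{1.1}$$

where $f:\Re^n\to\Re$, $h:\Re^n\to\Re^m$, and $g:\Re^n\to\Re^p$. The constraints may be degenerate or inconsistent.

El-Alem and El-Sobky (1997)[13] proposed a trust-region algorithm for this problem, building on Yuan (1995)[24] and on the indicator matrix of Dennis, El-Alem, and Williamson (1999)[11]. Their merit function has one penalty parameter for $g$ and another for $h$, and their theory allows both to diverge. Assuming that $\nabla h$ has full rank and that the multiplier estimates are bounded, they conclude that some subsequence asymptotically satisfies KKT or Fritz John conditions, possibly infeasible ones. This leaves a basic question. Do the iterates have a limit when the merit function never stops changing?

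For a fixed merit function, the answer is well understood. Smoothness alone does not suffice [1]. Łojasiewicz (1984)[19] proved that bounded gradient trajectories of an analytic function have finite length, and Kurdyka (1998)[17] extended this to functions definable in an o-minimal structure. Discrete versions are due to Absil, Mahony, and Andrews (2005)[1] and to Attouch, Bolte, and Svaiter (2013)[3].

Bolte and Pauwels (2016)[7] carried this theory over to SQP methods. They assume a constraint qualification under which the penalty parameter is eventually constant. Bolte, Hochart, and Pauwels (2018)[6] recover such a qualification by perturbing the constraints.

Much less is known when the function keeps moving. With $P$ a measure of infeasibility, the model case is

$$\dot x=-\nabla P(x)-\epsilon(t)\nabla f(x),\qquad \epsilon(t)\to0. \tag{1.2}$$

The results of Huang and Takáč (2001)[16] and Chill and Jendoubi (2003)[8] treat the last term as a perturbation. For $\epsilon(t)=t^{-\alpha}$ they require $\alpha>1$. An integrable weight, however, is in general too weak to make the limit stationary for $f$. The range needed in optimization is $\alpha\le1$, and it has been analyzed under convexity; see Solodov (2007)[22] and Attouch and Czarnecki (2010)[4].

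Among nonconvex results, Schechtman (2024)[21] described the limits of gradients in a definable family, which gives information on accumulation points. Tao (2026)[23] used a lifted Kurdyka–Łojasiewicz framework to obtain whole-sequence convergence for a class of variable-smoothing splitting methods. Closest to our work is the theorem of Daniilidis and Drusvyatskiy (2017)[9] that bounded trajectories swept by a definable moving set have finite length.

We prove three results.

- If $F(x,t)$ is $C^1$ and jointly definable, every bounded solution of $\dot x=-\nabla_xF(x,t)$ has finite length. Theorem 7.1 states this in a nonsmooth form. It covers (1.2) for all analytic $P$ and $f$ and all $\alpha>0$, and also for weights such as $1/\log(1+t)$.
- The same holds for bounded sequences of gradient-sized steps with sufficient decrease, if $\nabla_xF$ is Lipschitz in $x$ uniformly in $t$ (Theorem 7.3).
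- For definable data and penalty schedules and bounded scaled model Hessians, bounded iterates of the algorithm of Section 2 converge to one point, with the stationarity properties listed in Theorem 8.2.

To our knowledge, the first result is new even for (1.2) with polynomial data and $\epsilon(t)=1/t$.

The proof borrows two ideas. From [17] we take the use of a curve of nearly minimal slope to measure length. From [9] we take the use of a bounded definable curve to produce an integrable bound. We add two steps. First, $\partial F/\partial t$ is constant on each level set, up to an integrable function of $t$ times the slope. Second, the length potential can be cut off where the slope falls below an integrable threshold. Above that threshold, descent outweighs the motion of $F$. Below it, the trajectory is too slow to accumulate infinite length.

Section 2 describes the algorithm and Section 3 lists the assumptions. Section 4 discusses stationary points. Sections 5–7 develop the theory for time-dependent functions, and Section 8 applies it. Section 9 discusses its limits.

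Subscripts indicate evaluation, so that $h_k=h(x_k)$ and $g_*=g(x_*)$. The columns of $\nabla h$ and $\nabla g$ are the constraint gradients. The symbol $\nabla$ refers to the space variable, a dot denotes $d/dt$, and norms are Euclidean.

## 2. Algorithm Outline

Let $W(x)$ be the diagonal matrix of [11], whose $i$th entry is $1$ if $g_i(x)\ge0$ and $0$ otherwise. Given two schedules $\rho(t)$ and $r(t)$, the merit function is

$$\Phi(x,t)=f(x)+\frac{\rho(t)}2\|W(x)g(x)\|^2+\frac{r(t)}2\|h(x)\|^2 .$$

The algorithm keeps an integer clock $t_k$. We write $\rho_k=\rho(t_k)$, $r_k=r(t_k)$, and $\nabla\Phi_k=\nabla\Phi(x_k,t_k)$. Then

$$\nabla\Phi_k=\nabla f_k+\nabla h_k\lambda_k+\nabla g_k\mu_k,\qquad \lambda_k=r_kh_k,\quad \mu_k=\rho_kW_kg_k\ge0. \tag{2.1}$$

We also put $d_k=\|\nabla\Phi_k\|/r_k$.

### 2.1. Computing a Trial Step

Choose a symmetric matrix $H_k$ and set

$$B_k=H_k+\rho_k\nabla g_kW_k\nabla g_k^T+r_k\nabla h_k\nabla h_k^T .$$

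The trial step $s_k$ approximately solves

$$\text{minimize } q_k(s)=\nabla\Phi_k^Ts+\tfrac12s^TB_ks\quad\text{subject to}\quad\|s\|\le\delta_k .$$

As in Fan and Yuan (2001)[14], the radius is proportional to the gradient norm: $\delta_k=\Delta_kd_k$. We require $\|s_k\|\le\delta_k$ and

$$Pred_k:=-q_k(s_k)\ge\vartheta\|\nabla\Phi_k\|\min\{\delta_k,\ \|\nabla\Phi_k\|/\|B_k\|\} \tag{2.2}$$

for a fixed $\vartheta\in(0,\frac12]$. The Cauchy step and the exact solution both satisfy (2.2); see Powell (1975)[20].

### 2.2. Testing the Step and Updating the Clock

The step is judged by comparing $Pred_k$ with

$$Ared_k=\Phi(x_k,t_k)-\Phi(x_k+s_k,t_k).$$

The clock must advance when $d_k\le\varepsilon/t_k$, and it may advance at any other iteration. Advancing it always gives a single-loop method. Advancing it only when required gives a method that raises the penalties on demand. For $r(t)=\sqrt t$, the test reads $\|\nabla\Phi_k\|\le\varepsilon/r_k$.

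### 2.3. Main Algorithm

**ALGORITHM 2.1.**

*Step 0. (Initialization)* Choose $x_1$, $\varepsilon>0$, $\eta,\alpha_1\in(0,1)$, and $0<\Delta_{min}\le\Delta_{max}$. Set $k=t_1=1$.

*Step 1. (Form the model)* If $d_k=0$, set $x_{k+1}=x_k$ and go to Step 4. Otherwise choose $H_k$ and $\Delta_k\in[\Delta_{min},\Delta_{max}]$.

*Step 2. (Compute a trial step)* Set $\delta_k=\Delta_kd_k$ and compute $s_k$ as in Section 2.1.

*Step 3. (Test the step)* If $Ared_k<\eta\,Pred_k$, replace $\Delta_k$ by $\alpha_1\Delta_k$ and return to Step 2. Otherwise set $x_{k+1}=x_k+s_k$.

*Step 4. (Update the clock)* If $d_k\le\varepsilon/t_k$, set $t_{k+1}=t_k+1$. Otherwise choose $t_{k+1}\in\{t_k,t_k+1\}$. Increase $k$ by one and go to Step 1.

## 3. Assumptions

An *o-minimal structure* is a collection of subsets of the spaces $\Re^N$ with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, products, and projections. Its subsets of $\Re$ are the finite unions of points and intervals.

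The sets of the structure, and the functions whose graphs belong to it, are called *definable*. The semialgebraic sets form one such structure. A larger one contains $\exp$, $\log$, all real powers, and the restrictions of analytic functions to closed balls. See van den Dries and Miller (1996)[12].

**Problem Assumptions:**

**A1.** The functions $f$, $h$, and $g$ have locally Lipschitz first derivatives on $\Re^n$.

**A2.** Their restrictions to closed balls, and the schedules $\rho$ and $r$, are definable in one o-minimal structure.

**A3.** The schedules are $C^1$ on $[1,\infty)$, with $1\le\rho\le r$, $\rho(t)\to\infty$, and $\sum_{j\ge1}1/r(j)=\infty$.

**A4.** The sequence $\{x_k\}$ is bounded.

**A5.** The sequence $\{H_k/r_k\}$ is bounded.

For example, A1–A3 hold for every analytic problem with $\rho=t^{1/4}$ and $r=t^{1/2}$. Define

$$P(x)=\tfrac12\|W(x)g(x)\|^2+\tfrac12\|h(x)\|^2 .$$

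Assumption A4 holds if $f$ is bounded below, $\rho=r$ is nondecreasing, and $P$ has bounded sublevel sets. Indeed, $P_k+(f_k-\inf f)/r_k$ is then nonincreasing.

We use the following standard facts [12].

**O1.** Sets and functions obtained from definable ones by first-order formulas are definable. This includes infima, limits, derivatives, and tangent spaces.

**O2.** After finitely many points are removed, a definable function of one variable is $C^1$ and monotone on each of finitely many intervals. In a definable family, the number of intervals is bounded.

**O3.** A definable family of nonempty sets has a definable selection.

**O4.** Finitely many definable sets and functions admit a common finite decomposition into definable $C^1$ manifolds, called cells. Each set is a union of cells, and each function is $C^1$ on the cells in its domain. If $t$ is one of the coordinates, we may arrange that, for some $T$, it is a submersion on every cell that meets $\{t>T\}$.

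In the $(v,t)$-plane, O4 takes a simple form for $t>T$. The cells are the graphs of finitely many $C^1$ functions $v_1(t)<\dots<v_N(t)$, which we call *edges*, and the open regions between, below, and above them, which we call *bands*. Throughout, $T$ is increased finitely many times without comment.

## 4. Stationary Points

Since feasibility is not assumed, we attach to a point $x_*$ the shifted problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=h_*,\quad g(x)\le W_*g_* . \tag{4.1}$$

It coincides with (1.1) when $x_*$ is feasible. The next definition applies to (4.1) the approximate KKT condition of Andreani, Haeser, and Martínez (2011)[2].

**DEFINITION 4.1.** *A point $x_*$ is an approximate KKT point of (4.1) if there are $y_j\to x_*$, $\lambda_j$, and $\mu_j\ge0$ such that*

$$\nabla f(y_j)+\nabla h(y_j)\lambda_j+\nabla g(y_j)\mu_j\to0$$

*and $(\mu_j)_i=0$ whenever $g_i(x_*)<0$.*

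**DEFINITION 4.2.** *A point $x_*$ is an infeasible Fritz John point if $h_*=0$, $W_*g_*\ne0$, and $\nabla g_*W_*g_*+\nabla h_*\lambda=0$ for some $\lambda$.*

Definition 4.2 expresses stationarity of $\|Wg\|^2$ subject to $h=0$. It is weaker than the definition in [13], which asks for $\nabla g_*W_*g_*=0$.

**LEMMA 4.1.** *Assume A1–A3, and let $\theta=\lim_{t\to\infty}\rho(t)/r(t)$. Suppose that $x_k\to x_*$, $t_k\to\infty$, and $\nabla\Phi_k\to0$ along a subsequence. Then the following hold.*

1. *The point $x_*$ is an approximate KKT point of (4.1), and $\nabla h_*h_*+\theta\nabla g_*W_*g_*=0$.*
2. *If $x_*$ is feasible, it is a Fritz John point of (1.1). It is a KKT point if the Mangasarian–Fromovitz condition also holds there.*
3. *If $x_*$ is infeasible, $\theta=0$, and $\nabla h_*$ has full column rank, then $x_*$ is an infeasible Fritz John point.*

*Proof.* The limit $\theta$ exists by O2. We work along the subsequence. If $g_i(x_*)<0$, then $(\mu_k)_i=0$ for large $k$, so (2.1) gives the approximate KKT property. Dividing (2.1) by $r_k$ gives the rest of Part 1.

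For Part 2, take a limit point of $(1,\lambda_k,\mu_k)/\|(1,\lambda_k,\mu_k)\|$. It is a Fritz John multiplier, and the Mangasarian–Fromovitz condition prevents its first entry from vanishing.

For Part 3, Part 1 gives $\nabla h_*h_*=0$, so $h_*=0$. Now divide (2.1) by $\rho_k$. The rank condition shows that $\lambda_k/\rho_k$ is bounded, and any of its limit points serves as $\lambda$. □

The Fritz John conditions can hold without involving $f$. The next lemma gives a condition that does involve it.

**LEMMA 4.2.** *Assume A1–A3 with $\rho=r$, and let $\Omega$ be a closed ball. The set $\{x\in\Omega:\nabla P(x)=0\}$ has a finite partition into $C^1$ manifolds, independent of $f$, with the following property. If a subsequence as in Lemma 4.1 lies in $\Omega$, then $x_*$ belongs to one of these manifolds, and $\nabla f_*$ is normal to it.*

*Proof.* We use the theorem of Loi (1997)[18]; see also [21, Proposition 2.11]. It partitions $\Omega$ into finitely many definable $C^1$ manifolds, on each of which $P$ has constant rank, so that Thom's condition holds. That is, if $y_j\in M'$ and $y_j\to y\in M$, then every $u\in\ker d(P|_M)(y)$ is a limit of vectors $u_j\in\ker d(P|_{M'})(y_j)$.

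Let $x_*\in M$. Lemma 4.1 gives $\nabla P(x_*)=0$, so the kernel at $x_*$ is the whole tangent space of $M$. Pass to a subsequence lying in one manifold $M'$, and let $u$ be tangent to $M$ at $x_*$. With $u_k\to u$ as above,

$$\nabla f_k^Tu_k=\nabla\Phi_k^Tu_k\to0 .$$

Hence $\nabla f_*$ is normal to $M$. Finally, use O4 to partition each set $M\cap\{\nabla P=0\}$ into manifolds. □

## 5. Technical Lemmas

Call a function *small* if it is definable, positive, nonincreasing, and integrable on some interval $[T,\infty)$. Sums and positive multiples of small functions are small, and every small function $c$ satisfies $tc(t)\to0$.

If a definable function $u$ is integrable near infinity, then $|u|+t^{-2}$ is small by O2. A bounded definable function is eventually monotone, so its derivative is integrable. Hence *the derivative of a bounded definable curve is eventually bounded in norm by a small function.*

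The first lemma turns bounds along individual curves into a uniform bound. Its argument follows the idea of [9].

**LEMMA 5.1.** *Let $X\subset\Re^N\times[1,\infty)$ and $A,B:X\to[0,\infty)$ be definable. Suppose that, for each definable curve with $(\xi(t),t)\in X$ for large $t$, some small function $c_\xi$ satisfies $A\le c_\xi B$ along the curve for large $t$. Then there are $T$ and a small function $c$ such that $A\le c(t)B$ on $X\cap\{t\ge T\}$.*

*Proof.* With $\inf\emptyset=\infty$, define

$$\gamma(t)=\min\bigl\{1,\ \inf\{u\ge0:\ A(\xi,t)\le uB(\xi,t)\text{ whenever }(\xi,t)\in X\}\bigr\}.$$

This function is definable. If it vanishes for large $t$, any small $c$ will do.

Otherwise it is positive for large $t$, and O3 gives a definable curve along which $A>\frac12\gamma B$. Along this curve we also have $A\le c_\xi B$. Therefore $B>0$ there, and $\gamma<2c_\xi$. It follows that $\gamma$ is integrable and eventually less than one. Thus $A\le\gamma B$ on $X$ for large $t$, and we take $c=\gamma+t^{-2}$. □

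The theory uses only the following form of the chain rule.

**DEFINITION 5.1.** *Let $\Omega$ be a closed ball and let $S\subset\Omega\times[1,\infty)$ be definable. A tame energy is a triple $(F,G,Q)$ of definable real functions on $S$, with $G\ge0$, such that every definable $C^1$ curve $\sigma\mapsto(y,t)$ in $S$ satisfies*

$$\Bigl|\frac{d}{d\sigma}F(y,t)-Q(y,t)\frac{dt}{d\sigma}\Bigr|\le G(y,t)\Bigl\|\frac{dy}{d\sigma}\Bigr\| \tag{5.1}$$

*for all but finitely many $\sigma$.*

The main example is a definable $C^1$ function $F$, with $G=\|\nabla F\|$ and $Q=\partial_tF$.

**LEMMA 5.2.** *Let $(F,G,Q)$ be a tame energy. In each of the following cases, there are $T$ and a small function $c$ for which the stated inequality holds whenever $t\ge T$.*

*(a) For all $y,z$ with $F(y,t)=F(z,t)$,*

$$|Q(y,t)-Q(z,t)|\le c(t)\,[G(y,t)+G(z,t)].$$

*(b) Let $\bar v(t)$ be definable. For all $y$ with $F(y,t)=\bar v(t)$,*

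$$|Q(y,t)-\dot{\bar v}(t)|\le c(t)\,G(y,t).$$

*(c) Let $\psi(v,t)$ be bounded, definable, and $C^1$ on a band $U$. For all $y$ with $(F(y,t),t)\in U$,*

$$|\partial_t\psi+\partial_v\psi\,Q(y,t)|\le c(t)\,[1+|\partial_v\psi|\,G(y,t)],$$

*where the derivatives of $\psi$ are evaluated at $(F(y,t),t)$.*

*Proof.* By Lemma 5.1, it suffices to consider definable curves $y(t)$ and $z(t)$ that satisfy the stated conditions. These curves are bounded, so their speeds are eventually bounded by small functions.

For (a), differentiate the identity $F(y(t),t)=F(z(t),t)$. By (5.1), the left side of (a) is at most $G(y,t)\|\dot y\|+G(z,t)\|\dot z\|$. In the same way, the left side of (b) is at most $G(y,t)\|\dot y\|$.

For (c), the function $u(t)=\psi(F(y(t),t),t)$ is bounded and definable. By (5.1), the left side is at most $|\dot u|+|\partial_v\psi|\,G(y,t)\|\dot y\|$. □

The last lemma is needed only for discrete steps.

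**LEMMA 5.3.** *Let $\Omega$ be a closed ball, and let $F$ be definable and $C^1$ on $\Omega\times[1,\infty)$. Suppose that $\nabla F$ is bounded and is $L$-Lipschitz in $x$ for every $t$. Then there are $T$ and a small function $\beta$ such that, for $x,y\in\Omega$ and $t'\ge t\ge T$,*

$$\|\nabla F(x,t')-\nabla F(x,t)\|\le\beta(t)(t'-t),\qquad|\partial_tF(x,t)-\partial_tF(y,t)|\le\beta(t)\|x-y\|.$$

*Proof.* Apply O4 to $\nabla F$, and let $X$ be the union of the open cells. Along a definable curve $(y(t),t)$ in $X$, for large $t$,

$$\|\partial_t\nabla F\|\le\Bigl\|\frac d{dt}\nabla F(y(t),t)\Bigr\|+L\|\dot y\|.$$

Both terms on the right involve derivatives of bounded definable curves. Lemma 5.1 therefore gives a small $\beta$ with $\|\partial_t\nabla F\|\le\beta(t)$ on $X\cap\{t\ge T\}$.

The other cells have measure zero. So, for almost every $x$, the definable set $\{t:(x,t)\notin X\}$ is null and hence finite. Integration gives the first inequality for these $x$, and continuity gives it for all $x$.

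Consequently $F(\cdot,t')-F(\cdot,t)$ is Lipschitz with constant $\beta(t)(t'-t)$. Dividing by $t'-t$ and letting $t'\downarrow t$ gives the second inequality. □

## 6. Sufficient Decrease in a Potential

In this section we fix a tame energy $(F,G,Q)$, a constant $a\in(0,1]$, and a small function $b$. We construct a bounded potential that depends only on the value of $F$ and on the time.

**DEFINITION 6.1.** *A descent arc consists of an absolutely continuous map $\sigma\mapsto(v,t)$ on a compact interval, with $dt/d\sigma$ equal to a constant $\tau\in\{0,1\}$, and a measurable function $\ell(\sigma)\ge0$. For almost every $\sigma$, there must be a point $y$ with $(y,t)\in S$ and*

$$F(y,t)=v,\qquad G(y,t)\le\ell,\qquad\frac{dv}{d\sigma}\le\tau Q(y,t)-a\ell^2+\tau b(t)^2. \tag{6.1}$$

A descent arc need not be definable, and $y$ may depend on $\sigma$ in any way. We first build a potential on each band.

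**LEMMA 6.1.** *There are small functions $\kappa$ and $c$, and a decomposition of a half-plane $\{t>T\}$ into edges and bands, with the following property. Each band $U$ that contains a point $(F(y,t),t)$ carries a bounded definable $C^1$ function $\psi$ with $\partial_v\psi>0$. Along every descent arc,*

$$\frac d{d\sigma}\psi(v,t)\le\tau c(t)-\frac a4\,\ell\,\mathbf 1_{\{\ell\ge\kappa(t)\}} \tag{6.2}$$

*for almost every $\sigma$ at which $(v,t)\in U$.*

*Proof.* Define the least slope on a level set by

$$\omega(v,t)=\inf\{G(y,t):\ (y,t)\in S,\ F(y,t)=v\}\in[0,\infty].$$

On $D=\{0<\omega<\infty\}$, use O3 to select $z(v,t)$ with $F(z,t)=v$ and $G(z,t)\le2\omega(v,t)$.

By O4, choose a decomposition in which each band lies inside or outside $D$. We may require that, on each band inside $D$, the functions $z$ and $\omega$ are $C^1$ and each $\partial_vz_i$ has a constant sign $\epsilon_i\in\{-1,0,1\}$. On such a band, put

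$$\psi=\sum_i\epsilon_iz_i .$$

This function is bounded, definable, and $C^1$. Applying (5.1) to $v\mapsto(z(v,t),t)$ gives $1\le2\omega\|\partial_vz\|$ for all but finitely many $v$, and hence throughout the band by continuity. Therefore

$$\partial_v\psi=\sum_i|\partial_vz_i|\ge\frac1{2\omega}. \tag{6.3}$$

Let $c_0$ be one small function that serves in Lemma 5.2(a), and also in Lemma 5.2(c) for these finitely many functions $\psi$. Having fixed $c_0$, set

$$\kappa=(12c_0+2b)/a. \tag{6.4}$$

Refine the decomposition so that each band lies in one of the sets $\{\kappa\le\omega<\infty\}$, $\{\omega<\kappa\}$, or $\{\omega=\infty\}$. Bands of the last kind contain no point $(F(y,t),t)$. We treat the other two kinds in turn, with $y$ as in (6.1).

*Case 1: $\kappa\le\omega<\infty$ on $U$.* We keep the function $\psi$ constructed above. Here $\ell\ge\omega\ge\kappa$, and (6.3) gives $1\le2\ell\,\partial_v\psi$. By (6.1) and Lemma 5.2(c),

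$$\frac{d\psi}{d\sigma}\le c_0(1+\ell\,\partial_v\psi)+\partial_v\psi\,(b^2-a\ell^2)\le\partial_v\psi\,(3c_0\ell+b^2-a\ell^2).$$

By (6.4), each of $3c_0\ell$ and $b^2$ is at most $a\ell^2/4$. Hence

$$\frac{d\psi}{d\sigma}\le-\frac a2\ell^2\,\partial_v\psi\le-\frac a4\ell .$$

*Case 2: $\omega<\kappa$ on $U$.* Select a definable map $\zeta(v,t)$ on $U$ with $F(\zeta,t)=v$ and $G(\zeta,t)<\kappa(t)$. For fixed $t$, (5.1) gives $1\le\kappa(t)\|\partial_v\zeta\|$ for all but finitely many $v$.

The coordinates of $\zeta(\cdot,t)$ are bounded, and by O2 they have a uniformly bounded number of monotone pieces. Thus $\int\|\partial_v\zeta\|\,dv\le C$, with $C$ independent of $t$. It follows that the width of $U$ at time $t$ is at most $C\kappa(t)$. In particular, $U$ has a lower edge $v_-(t)$, and

$$\psi(v,t)=\frac{v-v_-(t)}{\kappa(t)}$$

is bounded, definable, and $C^1$ on $U$.

Apply Lemma 5.2(c) to this $\psi$ at the point $\zeta$, and Lemma 5.2(a) to the pair $y,\zeta$. For some small $c_1$ we obtain

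$$\Bigl|\partial_t\psi+\frac{Q(\zeta,t)}\kappa\Bigr|\le2c_1,\qquad|Q(y,t)-Q(\zeta,t)|\le c_0(\ell+\kappa).$$

The function $c_1$ depends on $\kappa$. The coefficient of $\ell$, however, is $c_0$, which was fixed before $\kappa$. By (6.1),

$$\frac{d\psi}{d\sigma}\le\tau(2c_1+c_0)+\frac{\tau c_0\ell+\tau b^2-a\ell^2}{\kappa}.$$

We have $\tau c_0\ell\le\frac a2\ell^2+\tau c_0^2/(2a)$. Also, (6.4) gives $c_0\le a\kappa$ and $b\le\kappa$. Hence

$$\frac{d\psi}{d\sigma}\le\tau(2c_1+2c_0+b)-\frac{a\ell^2}{2\kappa}.$$

This implies (6.2). Since there are finitely many bands, one small function $c$ serves for all of them. □

We now join the local potentials. The result takes the place of the Kurdyka–Łojasiewicz inequality.

**THEOREM 6.2.** *There are $T$, a small function $\kappa$, and a bounded function $\Psi:\Re\times[T,\infty)\to\Re$ such that every descent arc from $(v^0,t^0)$ to $(v^1,t^1)$ with $t^0\ge T$ satisfies*

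$$\int_{\{\ell\ge\kappa(t)\}}\ell\,d\sigma\le\Psi(v^0,t^0)-\Psi(v^1,t^1). \tag{6.5}$$

*Proof.* Let $U$ and $\psi$ be as in Lemma 6.1. Put

$$\psi_-(t)=\inf_v\psi(v,t),\qquad e(t)=\sup_v\psi(v,t)-\psi_-(t)>0 .$$

These functions are bounded and definable. For large $t$ they are therefore $C^1$, with derivatives bounded by a small function.

Define $\varphi_U=\psi-\psi_-$ in $U$. Extend it by $0$ on and below the lower edge, and by $e(t)$ on and above the upper edge, whenever these edges exist. Then $\varphi_U$ is nondecreasing in $v$, and $0<\varphi_U<e$ exactly on $U$.

The function $\varphi_U$ is continuous. Indeed, let $(\hat v,\hat t)$ lie on the lower edge, and take $v^+$ with $(v^+,\hat t)\in U$. Near $(\hat v,\hat t)$ we have $0\le\varphi_U(v,t)\le\varphi_U(v^+,t)$. The last quantity tends to $\varphi_U(v^+,\hat t)$ as $t\to\hat t$, and this is arbitrarily close to zero when $v^+$ is close to $\hat v$. The upper edge is treated in the same way.

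Since $\varphi_U$ may fail to be Lipschitz at the edges, we truncate it. For $0<\epsilon<\frac12$, let

$$\varphi^\epsilon=\min\{\max\{\varphi_U,\epsilon e\},(1-\epsilon)e\}.$$

Near any point outside $U$, this function equals $\epsilon e$ or $(1-\epsilon)e$. It is therefore locally Lipschitz, and so it is absolutely continuous along the arc.

Let $I_\epsilon$ be the set of $\sigma$ at which $\epsilon e<\varphi_U<(1-\epsilon)e$. Almost everywhere on $I_\epsilon$, the derivative of $\varphi^\epsilon$ along the arc is $d\psi/d\sigma-\tau\dot\psi_-$. Almost everywhere off $I_\epsilon$, it is at most $\tau|\dot e|$. Here we use the fact that two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree.

Integrate, use (6.2), and let $\epsilon\downarrow0$. Monotone convergence gives

$$\frac a4\int_{\{(v,t)\in U,\ \ell\ge\kappa\}}\ell\,d\sigma\le\varphi_U(v^0,t^0)-\varphi_U(v^1,t^1)+\int_{t^0}^{t^1}\bigl(c+|\dot\psi_-|+|\dot e|\bigr)\,dt. \tag{6.6}$$

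Next consider an edge $\bar v(t)$. Almost everywhere on the set where $v=\bar v(t)$, we have $dv/d\sigma=\tau\dot{\bar v}$. There, (6.1) and Lemma 5.2(b) give $a\ell^2\le\tau(c_2\ell+b^2)$ for a small function $c_2$. Hence

$$\ell\le\tau(c_2+b)/a. \tag{6.7}$$

By (6.1), the arc spends only a null set of parameters in the remaining bands. Add (6.6) over the bands and the integral of (6.7) over the edges. This yields (6.5) with

$$\Psi(v,t)=\frac4a\sum_U\varphi_U(v,t)+\int_t^\infty\bar c(u)\,du,$$

where $\bar c$ is a small function that does not depend on the arc. □

## 7. Finite Length of Descent Paths

We begin with continuous time. The Fréchet subdifferential $\hat\partial F(x,t)$ consists of the vectors $\xi$ for which

$$F(y,t)\ge F(x,t)+\xi^T(y-x)+o(\|y-x\|).$$

The use of cells in the next proof follows Bolte, Daniilidis, Lewis, and Shiota (2007)[5] and Davis, Drusvyatskiy, Kakade, and Lee (2020)[10].

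**THEOREM 7.1.** *Let $\Omega$ be a closed ball, and let $F:\Re^n\times[1,\infty)\to\Re\cup\{+\infty\}$ be definable on $\Omega\times[1,\infty)$. There are constants $T$ and $C$ with the following property. Suppose that $x:[1,\infty)\to\Omega$ and the finite function $v(t)=F(x(t),t)$ are locally absolutely continuous, and that*

$$-\dot x(t)\in\hat\partial F(x(t),t)\quad\text{for almost every }t .$$

*Then $\int_T^\infty\|\dot x\|\,dt\le C$. In particular, if $F$ is $C^1$, every solution of $\dot x=-\nabla F(x,t)$ that stays in $\Omega$ has finite length and converges.*

*Proof.* Let $S$ be the part of $\Omega\times(T,\infty)$ where $F$ is finite. By O4, for large $T$, it splits into finitely many cells on which $F$ is $C^1$ and $t$ is a submersion.

At a point of a cell $M$, let $V$ be the space of vectors $u$ such that $(u,0)$ is tangent to $M$. Let $w$ be the unique vector orthogonal to $V$ such that $(w,1)$ is tangent to $M$. Write $dF$ for the differential of $F|_M$, and let $\pi\in V$ represent the linear form $u\mapsto dF(u,0)$ on $V$. Put $G=\|\pi\|$ and $Q=dF(w,1)$.

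For every tangent vector $(u,\tau)$, we have $u-\tau w\in V$, and so

$$dF(u,\tau)=\pi^Tu+\tau Q. \tag{7.1}$$

A definable curve changes cells only finitely often. Hence $(F,G,Q)$ is a tame energy. Moreover, $\|w\|\le\|\dot y\|$ for large $t$ along any definable curve $(y(t),t)$ in $S$. By Lemma 5.1, there is a small $c$ with $\|w\|\le c(t)$ on $S$ for large $t$.

Now consider the trajectory. For almost every $t$, both $x$ and $v$ are differentiable, and $t$ is not isolated among the times that the trajectory spends in its current cell. Difference quotients along those times show that $(\dot x,1)$ is tangent to the cell and that $\dot v=dF(\dot x,1)$.

Apply the subgradient inequality within the cell, at fixed $t$, in the directions $\pm u\in V$. It gives $-\dot x^Tu=\pi^Tu$. Together with (7.1), this shows that

$$\dot x=w-\pi,\qquad\dot v=Q-G^2 .$$

Thus each compact piece of $(v(t),t)$ is a descent arc with $\tau=a=1$, $\ell=G$, and any small $b$. Theorem 6.2 yields

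$$\int_T^\infty\|\dot x\|\,dt\le2\sup|\Psi|+\int_T^\infty(\kappa+c)\,dt .\qquad\square$$

When $F$ is $C^1$ and independent of $t$, this is the finite-length theorem of [17]. When $F(\cdot,t)$ is the indicator function of a moving set, it is the theorem of [9] for Fréchet normals. Inertial systems can also be treated, using the modified energy of Haraux and Jendoubi (1998)[15].

**COROLLARY 7.2.** *Let $F$ be definable and $C^2$ on $\Omega\times[1,\infty)$, with $\|\nabla^2F\|\le L$, and let $\gamma>0$. Every solution of $\ddot x+\gamma\dot x+\nabla F(x,t)=0$ that stays in $\Omega$ and has bounded velocity has finite length.*

*Proof.* Put $u=\dot x$ and $E(x,u,t)=F+\frac12\|u\|^2+\epsilon u^T\nabla F$, where $\epsilon=\gamma/(2L+\gamma^2)$. Along the solution,

$$\frac{dE}{dt}-\partial_tE=-\gamma\|u\|^2+\epsilon u^T\nabla^2F\,u-\epsilon\gamma u^T\nabla F-\epsilon\|\nabla F\|^2\le-\frac\gamma2\|u\|^2-\frac\epsilon2\|\nabla F\|^2 .$$

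The gradient of $E$ in $(x,u)$ has norm at most $\ell=C(\|u\|+\|\nabla F\|)$, for a constant $C\ge1$. The solution thus gives descent arcs for the energy $E$, with some $a\in(0,1]$. Theorem 6.2 shows that $\ell$ is integrable. □

We turn to sequences. Neither the steps nor the rule that produces them has to be definable.

**THEOREM 7.3.** *Let $\Omega$ be a closed ball. Let $F$ be definable and $C^1$ on $\Omega\times[1,\infty)$, with $\nabla F$ $L$-Lipschitz in $x$ for every $t$. Let $x_k\in\Omega$, $t_1=1$, $t_{k+1}-t_k\in\{0,1\}$, and $d_k=\|\nabla F(x_k,t_k)\|$. Suppose that, for positive constants $K_1$, $K_2$, and $\varepsilon$ and for all $k$,*

$$F(x_k,t_k)-F(x_{k+1},t_k)\ge K_1d_k^2,\qquad\|x_{k+1}-x_k\|\le K_2d_k, \tag{7.2}$$

*and $t_{k+1}=t_k+1$ whenever $d_k\le\varepsilon/t_k$. Then $t_k\to\infty$ and $\sum_kd_k<\infty$. In particular, $\{x_k\}$ has finite length and converges.*

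*Proof.* If the clock stopped at a value $\bar t$, then $F(\cdot,\bar t)$ would decrease by at least $K_1\varepsilon^2/\bar t^2$ at every later iteration. This is impossible on $\Omega$. Hence $t_k\to\infty$.

Let $R$ be the diameter of $\Omega$. Since $K_1d_k^2\le Rd_k+LR^2/2$, the sequence $\{d_k\}$ is bounded. Therefore $\max_\Omega\|\nabla F(\cdot,t)\|$ is bounded at integer times. By O2 and continuity, it is bounded at all times. Let $\beta$ be given by Lemma 5.3.

Fix a large $k$. Write $\tau=t_{k+1}-t_k$, $\beta_k=\beta(t_k)$, and $K_3=1+LK_2$. For $\sigma\in[0,1]$, define

$$t=t_k+\tau\sigma,\qquad v=(1-\sigma)F(x_k,t)+\sigma F(x_{k+1},t),\qquad\ell=K_3d_k+\tau\beta_k .$$

We check that this is a descent arc. By the intermediate value theorem, some $y$ on the segment $[x_k,x_{k+1}]$ satisfies $F(y,t)=v$. Lemma 5.3 and (7.2) give $\|\nabla F(y,t)\|\le\ell$. They also give

$$\begin{aligned}\frac{dv}{d\sigma}&=F(x_{k+1},t)-F(x_k,t)+\tau\bigl[(1-\sigma)\partial_tF(x_k,t)+\sigma\,\partial_tF(x_{k+1},t)\bigr]\\&\le\tau\,\partial_tF(y,t)-K_1d_k^2+2\tau\beta_kK_2d_k\\&\le\tau\,\partial_tF(y,t)-\frac{K_1}2d_k^2+\frac{2K_2^2}{K_1}\tau\beta_k^2 .\end{aligned}$$

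Now $\ell^2\le2K_3^2d_k^2+2\tau\beta_k^2$ and $\beta_k\le\beta(t-1)$. Hence (6.1) holds with

$$a=\min\Bigl\{1,\frac{K_1}{4K_3^2}\Bigr\},\qquad b(t)=\Bigl(K_1+\frac{2K_2^2}{K_1}\Bigr)^{1/2}\beta(t-1).$$

Neither $a$ nor $b$ depends on $k$.

Take $\Psi$ and $\kappa$ from Theorem 6.2, and put $\Psi_k=\Psi(F(x_k,t_k),t_k)$. By (6.5), this bounded sequence is eventually nonincreasing. If $d_k\ge\kappa(t_k)$, then $\ell\ge\kappa(t)$ on the whole arc, and so

$$d_k\le\Psi_k-\Psi_{k+1}.$$

These terms therefore have a finite sum.

If $d_k<\kappa(t_k)$ and $k$ is large, then $d_k\le\varepsilon/t_k$, because $t\kappa(t)\to0$. The clock advances at each such iteration, so these iterations have distinct values of $t_k$. Their contribution is bounded by a tail of the convergent series $\sum_j\kappa(j)$. □

**COROLLARY 7.4.** *Let $\phi(x,t)$ and $\alpha(t)>0$ be definable and $C^1$ for $x\in\Omega$ and $t\ge1$. Suppose that $\nabla\phi(\cdot,t)$ is Lipschitz on $\Omega$ with constant $1/\alpha(t)$. If*

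$$x_{k+1}=x_k-\alpha_k\nabla\phi(x_k,k),\qquad\epsilon\le\alpha_k/\alpha(k)\le2-\epsilon,$$

*for some $\epsilon>0$, and the iterates stay in $\Omega$, then they have finite length.*

*Proof.* Apply Theorem 7.3 to $F=\alpha\phi$ with $t_k=k$. Since $\nabla F$ is $1$-Lipschitz, (7.2) holds with $K_1=\epsilon^2/2$ and $K_2=2$. □

## 8. Global Convergence Theory

We return to Algorithm 2.1 and set $F=\Phi/r$. With this choice, the two definitions of $d_k$ agree.

**LEMMA 8.1.** *Under A1 and A3, every iteration of Algorithm 2.1 ends after finitely many trials. If A4 and A5 also hold, there is a closed ball $\Omega$ containing the iterates on which $\nabla F$ is Lipschitz in $x$ uniformly in $t$, and (7.2) holds.*

*Proof.* Assume A4 and A5 first. Since $1\le\rho\le r$, the numbers $d_k$ are bounded. Every trial step satisfies $\|s_k\|\le\Delta_{max}d_k$, so one ball $\Omega$ contains all iterates and trial points.

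The vector $W(x)g(x)$ is the positive part of $g(x)$. By A1, it follows that $\nabla F(\cdot,t)$ has a Lipschitz constant on $\Omega$ that does not depend on $t$. Let $K>0$ bound both this constant and $\|B_k\|/r_k$. Using (2.2), we obtain

$$|Ared_k-Pred_k|\le Kr_k\Delta_k^2d_k^2,\qquad Pred_k\ge\vartheta r_kd_k^2\min\{\Delta_k,1/K\}.$$

A trial step is therefore accepted whenever $\Delta_k\le\bar\Delta=(1-\eta)\vartheta/K$. The accepted value of $\Delta_k$ is at least $\min\{\Delta_{min},\alpha_1\bar\Delta\}$. This proves (7.2) with

$$K_1=\eta\vartheta\min\{\Delta_{min},\alpha_1\bar\Delta\},\qquad K_2=\Delta_{max}.$$

Without A4 and A5, the same estimates hold at each iteration with $K$ depending on $k$. This proves the first assertion. □

**THEOREM 8.2.** *Assume A1–A5. Then the iterates of Algorithm 2.1 satisfy*

$$\sum_{k=1}^\infty\|x_{k+1}-x_k\|<\infty\qquad\text{and}\qquad\liminf_{k\to\infty}\|\nabla f_k+\nabla h_k\lambda_k+\nabla g_k\mu_k\|=0 .$$

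*The whole sequence converges to a point $x_*$, which is an approximate KKT point of (4.1). Moreover, the following hold.*

1. *If $x_*$ is feasible, it is a Fritz John point of (1.1), and it is a KKT point under the Mangasarian–Fromovitz condition.*
2. *If $\rho/r\to0$, then $\nabla h_*h_*=0$. If also $\nabla h_*$ has full column rank, then $x_*$ is feasible or is an infeasible Fritz John point in the sense of Definition 4.2.*
3. *If $\rho=r$, then $\nabla P(x_*)=0$, and $x_*$ is a critical point of $f$ on the manifold of Lemma 4.2 that contains it.*

*Proof.* The function $F$ is $C^1$ and definable on $\Omega\times[1,\infty)$. Lemma 8.1 and Theorem 7.3 give finite length, $t_k\to\infty$, and

$$\sum_k\|\nabla\Phi_k\|/r_k<\infty .$$

The clock takes every positive integer value, so $\sum_k1/r_k=\infty$ by A3. Hence $\liminf\|\nabla\Phi_k\|=0$. The remaining statements follow from Lemmas 4.1 and 4.2. □

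Definability of the schedules cannot be replaced by smoothness and monotonicity, even for linear data. Take $n=1$, $f=0$, $h(x)=x$, $g(x)=1-x$, $H_k=0$, and

$$r(t)=4t,\qquad\rho(t)=t\,(3+\sin\log t).$$

Both schedules are increasing and satisfy A3.

Suppose that $x_k\to x_*$. Lemma 8.1 and the proof that $t_k\to\infty$ do not use A2. From

$$K_1d_k^2\le d_k\|x_{k+1}-x_k\|+\tfrac K2\|x_{k+1}-x_k\|^2$$

we get $d_k\to0$. Thus $x_*=\theta\max\{1-x_*,0\}$ for every limit point $\theta$ of $\rho_k/r_k$. These limit points fill $[\frac12,1]$, which is a contradiction.

## 9. Concluding Remarks

For a $C^1$ function that is definable jointly in the variables and in time, bounded gradient trajectories have finite length, however slowly the function settles and even if it does not settle at all. The discrete form of this result gives convergence of bounded iterates of a trust-region method, under A1–A5, while two penalty parameters diverge at possibly different rates.

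Theorem 8.2 concerns Algorithm 2.1 of this paper. It does not cover the algorithm of [13], whose parameters need not follow a definable schedule. Our steps are bounded by a multiple of $\|\nabla\Phi_k\|/r_k$, and we prove neither a rate of convergence nor convergence of the multipliers. Extending the theory to full SQP steps, whose metric becomes ill-conditioned as the penalties grow, is left open.
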